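# Certified Global Minimization of the Prediction Error Cost Using Null-Space Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the prediction error method concerns the global minimizer of a non-convex cost, but a local search cannot tell whether it has reached that point. We give a polynomial-time test for single-input single-output Box–Jenkins models with predictors started from rest. Whenever a candidate passes the test, on any data, the cost has a unique global minimizer over all stable and marginally stable predictors, and least-squares steps converge to it geometrically. We also give a polynomial-time null-space fitting algorithm that finds such a candidate. For Gaussian open- or closed-loop data with covariance bounded above and below, and a correct or nearly correct model of bounded gain, it succeeds with probability at least $1-1/N$ once $N\gtrsim m^3\kappa^2\log^3N$. Here $N$ is the sample size, $m$ is the number of parameters, and $\kappa$ is a condition number associated with the Cramér–Rao bound. In the same setting, every method needs $N\gtrsim\kappa^2$ to determine the model polynomials to constant relative accuracy. Finally, for correctly specified systems with Gaussian noise, a stricter form of the test validates the classical confidence ellipsoid, with an error that vanishes uniformly over all systems of the given orders and all causal feedback laws.

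## I. Introduction

The prediction error method (PEM) is the standard against which identification methods are measured. With Gaussian noise it is maximum likelihood, and it attains the Cramér–Rao bound asymptotically in open and closed loop [1]. These properties belong to the global minimizer of a non-convex cost. The user therefore has two problems: to find this minimizer, and to know that it has been found.

One line of work identifies cases in which local search suffices in the limit of infinite data. Examples are ARMA models [2], estimation of a Kalman gain [3], and systems satisfying a positivity condition [4]. These results do not cover Box–Jenkins (BJ) models in general, and they do not certify a fit to a given record.

A second line avoids the cost function by first estimating a high-order model, as in [5]. Weighted null-space fitting (WNSF), analyzed by Galrinho, Rojas and Hjalmarsson [6], reduces a high-order ARX estimate to a BJ model by two least-squares steps. It has the same limit distribution as PEM, also in closed loop. Recent work treats state-space models [7] and gives another efficient multi-step estimator for BJ models [8]. These guarantees are asymptotic. They neither say how many samples are enough nor allow this to be checked.

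A third line seeks the global minimizer directly. Eigenvalue formulations compute all stationary points [9], [10], and sum-of-squares relaxations provide global lower bounds [11]. We know of no result making these methods exact in time polynomial in both the sample size and the order. Cifuentes [12] gives a polynomial-size relaxation of structured total least squares that provides certificates. It is proved exact when the data are sufficiently close to noise-free.

The statistical theory has a related gap. The finite-sample analysis of PEM in [13] takes the minimizer as given, over a compact set on which a quadratic identifiability inequality is assumed. The classical confidence ellipsoid can be small and yet far from the true system [14]. Sign-perturbed sums [15] respond to this by constructing different, implicitly defined regions.

In this paper, we show that the null-space equations behind WNSF lead to an exact, certified solution of the PEM problem. The results concern single-input single-output BJ models with predictors started from rest.

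1. A polynomial-time test certifies the global minimizer. Its soundness requires no assumption on the data, no compact parameter set and no stability margin (Theorem 1).
2. For well-conditioned Gaussian data and a correct or nearly correct model of bounded gain, a polynomial-time algorithm passes the test with high probability once $N\gtrsim m^3\kappa^2\log^3N$. The noise need not be small (Theorem 2).
3. Under the assumptions of [6], which allow non-Gaussian noise, the WNSF estimate of an identifiable system eventually passes the test (Theorem 3).
4. For a correct model and Gaussian noise, a stricter test makes the classical ellipsoid asymptotically valid, uniformly over systems and feedback laws (Theorem 4).
5. In the setting of item 2, order $\kappa^2$ samples are necessary to locate the model polynomials to constant relative accuracy (Theorem 5).

To our knowledge, this is the first polynomial-time method proved to find and certify the exact PEM estimate of a BJ model at a fixed, arbitrary noise level.

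The proof rests on two observations. First, every predictor, however lightly damped, can be damped at a small multiplicative increase in cost, after which a high-order ARX model describes it. Second, the null-space equations are exactly linear in the parameters. They let a local quantity, computed at one candidate, control the whole parameter set.

Several tools are borrowed. Multiscale Hankel matrices were used for identification in [16], and Hankel nuclear-norm regression is studied in [17]. Our analysis of that step follows [18]. Iterative reweighting of equation errors goes back to [19]; here the weights are accumulated instead of replaced. Theorem 4 uses stopping at a prescribed information level, as in [20]. The aim of an algorithm that certifies its own output with high probability is taken from [21].

Section II introduces the setting, Section III presents the method, and Section IV states its properties. The proofs are in the appendices.

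## II. Preliminaries

### A. Notation

- $z$ denotes both the backward shift and a complex variable. Signals are set to zero for $t\le0$.
- $\langle v,v'\rangle_N=N^{-1}\sum_{t=1}^Nv_tv'_t$, with norm $\|v\|_N$. Throughout, $N\ge3$.
- $|\cdot|$ is the Euclidean norm, and $|h|_M^2=h^\top Mh$.
- $\int$ is the average over the unit circle. For a function $X$ on the circle, $\|X\|^2=\int|X|^2$ and $\|X\|_\infty=\max|X|$. A stable causal scalar filter satisfies $\|Xv\|_N\le\|X\|_\infty\|v\|_N$.
- For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. The norm $\|\cdot\|_{(q)}$ is the Euclidean norm of the $q$ largest singular values.

### B. The Prediction Error Method

The BJ model is
$$y_t=\frac{L(z)}{F(z)}u_t+\frac{C(z)}{D(z)}e_t .$$
The polynomials have degrees at most $m_l,m_f,m_c,m_d$, with $L(0)=0$ and $F(0)=C(0)=D(0)=1$. Their free coefficients form $\theta\in\mathbb R^m$, where $m=m_l+m_f+m_c+m_d\ge1$. Put
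$$A=D/C,\quad G=L/F,\quad B=AG,\quad \eta_\theta=(A,B),\quad \zeta_t=(y_t,-u_t)^\top .$$
The prediction errors, the cost and the Gauss–Newton matrix are
$$\varepsilon(\theta)=\eta_\theta\zeta,\qquad J(\theta)=\|\varepsilon(\theta)\|_N^2,\qquad M(\theta)=\frac1N\sum_{t=1}^N\nabla\varepsilon_t(\theta)\nabla\varepsilon_t(\theta)^\top .$$

Write $CF=\prod_i(1-a_iz)$ and call the $a_i$ the *poles* of $\theta$. Let $\Theta$ be the set where all $|a_i|\le1$, and $\Theta^\circ$ the set where all $|a_i|<1$. The problem is to minimize $J$ over $\Theta$. No restriction is placed on $L$ or $D$.

### C. Definitions and Assumptions

An increment $h\in\mathbb C^m$ changes the four polynomials by polynomials $L_h,F_h,C_h,D_h$ that vanish at zero.

**Definition 1 (Gain and condition number).** For $\theta\in\Theta^\circ$, let
$$E_\theta h=\Big(\frac{D_h-C_hA}{C},\ \frac{L_hA-F_hB}{F}\Big),\qquad |h|_\theta=\|E_\theta h\|,$$
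$$r_\theta(h)=\Big\|\Big(\frac{C_h}{C},\frac{D_h}{C},\frac{F_h}{F},\frac{L_h}{F}\Big)\Big\|_\infty ,$$
$$g(\theta)=\|(1,A,G,B)\|_\infty,\qquad \kappa(\theta)=\sup_{h\ne0}\frac{r_\theta(h)}{|h|_\theta}.$$
We call $\theta$ *regular* if $\kappa(\theta)<\infty$.

By Cauchy–Schwarz, $|h|_\theta\le g\,r_\theta(h)$, so $g\kappa\ge1$. If $E_\theta h=(E_1,E_2)$, the derivative of the predictor is
$$\eta'_\theta[h]=(E_1,\ GE_1+E_2). \tag{1}$$
Regularity thus means that this derivative is injective.

Suppose that the gain is bounded and that the spectrum of $\zeta$ is bounded above and below. Then $|h|_\theta^2$ is comparable to the Fisher information per sample. Hence $\kappa^2/N$ is comparable to the largest Cramér–Rao variance, over all frequencies, of the relative errors appearing in $r_\theta$. Both light damping (Lemma 2) and near cancellation of a pole and a zero make $\kappa$ large.

The probabilistic results use one or both of the following assumptions.

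**Assumption 1 (Gaussian data).** The vector $(\zeta_1,\dots,\zeta_N)$ is zero-mean Gaussian with covariance between $\Gamma^{-1}I$ and $\Gamma I$, where $\Gamma\ge1$. The innovations are $e_t=y_t-\mathbb E[y_t\mid\zeta_1,\dots,\zeta_{t-1}]$.

This holds with $\Gamma$ independent of $N$ in the following *standard loop*. A BJ system in $\Theta^\circ$ with Gaussian noise starts from rest in a stable loop with a stable rational controller, possibly zero. An independent Gaussian reference, generated from white noise by a stable and inversely stable rational filter, is added to the input. Indeed, the causal map from the two white noises to $\zeta$ and its inverse then have finite gain.

**Assumption 2 (Correct model, arbitrary feedback).** There are $\theta_{\mathrm o}\in\Theta$, $\sigma>0$ and a filtration $(\mathcal F_t)$ such that $\zeta_t$ is $\mathcal F_t$-measurable and, given $\mathcal F_{t-1}$, $e_t=\varepsilon_t(\theta_{\mathrm o})$ is $\mathcal N(0,\sigma^2)$.

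Here the controller may be nonlinear, time-varying or adaptive.

### D. High-Order ARX Modeling

Let $n$ be a power of two with $6m\le n\le N$, and set
$$\rho=e^{-16(m+\log N)/n},\quad \gamma=\rho^{-m},\quad \tau=N^{-4},\quad q=6m(1+\log_2n).$$
Let $\mathcal X_n$ be the space of real row polynomials $x=\sum_{j=1}^nx_jz^j$ with two components. The ARX residual is $y+x\zeta$. Define the $2n\times2n$ matrix $R$, and for a signal $v$ the correlation vector $s(v)\in\mathcal X_n$, by
$$x^\top Rx=\|x\zeta\|_N^2,\qquad \langle s(v),x\rangle=\langle v,x\zeta\rangle_N\qquad(x\in\mathcal X_n).$$
With $Z^2=\sum_{t\le N}|\zeta_t|^2$, put
$$\lambda=(1-\tau)\sqrt{\lambda_{\min}(R)}-\tau Z,\qquad \Lambda=\sqrt{\lambda_{\max}(R)}+\tau Z .$$

For a pair of power series $x$, let $\mathcal Hx$ be the block-diagonal matrix with one Hankel block
$$\sqrt{c_\ell}\,[x_{i+j-1}]_{i,j=1}^{\ell}$$
for each of the two components and each $\ell=1,2,4,\dots,n$. The weights are $c_\ell=1/(2\ell)$ for $\ell<n$, and $c_n=1/n$.

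## III. Certified Null-Space Fitting Method

### A. The Test

Let $\hat\theta$ be a regular candidate, obtained in any way. Write $g=g(\hat\theta)$, $\kappa=\kappa(\hat\theta)$ and $\hat J=J(\hat\theta)$. If $\lambda>0$, compute
$$\beta=\|\mathcal Hs(\varepsilon(\hat\theta))\|_{(q)}+\tau Z\sqrt{\hat J},$$
$$\delta=\frac{2\beta}{\lambda^2}+\frac{\sqrt{(\gamma^2-1)\hat J}}{\lambda}+\sqrt{\gamma-1},\qquad \vartheta=2000\,g^5\Big(\frac\Lambda\lambda\Big)^2\kappa\delta. \tag{2}$$

**Definition 2.** The candidate *passes* at order $n$ if it is regular, $\lambda>0$ and $\vartheta\le1/2$.

The number $\beta$ measures the correlation between the residuals and past data. The test is therefore a residual test whose threshold is set by the condition number of the fitted model.

### B. Finding a Candidate

The first step estimates an ARX model. Given $\mu>0$, let $\tilde x\in\mathcal X_n$ minimize
$$\|y+x\zeta\|_N^2+4\mu\|\mathcal Hx\|_* \tag{3}$$
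to additive accuracy $\mu^2$, and put $\tilde\eta=(1,0)+\tilde x$.

The next two steps treat the two null-space equations of [6] separately. Each equation has a real vector space $\mathcal P$ of polynomial pairs with the prescribed degree bounds, and a residual that depends on $\eta=(A,B)$:

- for the noise model, $P=(C,D)$ with $C(0)=D(0)$, and $\mathcal N_\eta P=D-CA$;
- for the plant, $P=(F,L)$ with $L(0)=0$, and $\mathcal N_\eta P=LA-FB$.

Let $\pi(P)$ be the constant term of the first component, which is now free. Let $P_1,\dots,P_p$ be an orthonormal basis of $\mathcal P$, so that $p\le m+1$. We identify pairs with their coordinates in this basis.

The second step constructs a weighting. Put
$$w_j(z)=\sum_{i\le j}|P_i(z)|^2,\qquad S_j=\sum_{i\le j}P_iP_i^\top,\qquad T=12m^2\lceil\log_2N\rceil .$$
For $j=p,\dots,T-1$, choose
$$P_{j+1}\in\arg\min\Big\{\int\frac{|\mathcal N_{\tilde\eta}P|^2}{w_j}\ :\ P^\top S_j^{-1}P=1\Big\}. \tag{4}$$
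This is a symmetric eigenvalue problem of size $p$. The weights are positive on the circle, because $\mathcal P$ contains a nonzero constant pair.

The third step is weighted least squares:
$$\hat P\in\arg\min\Big\{\int\frac{|\mathcal N_{\tilde\eta}P|^2}{w_T}\ :\ \pi(P)=1\Big\}. \tag{5}$$
The two resulting pairs define $\hat\theta$.

The complete method is as follows.

1. Compute the candidate (3)–(5) for every admissible $n$ and every $\mu=2^{-j}$ with $0\le j\le\log_2N$.
2. Among the candidates that pass, keep one with the smallest $\vartheta$. If there is none, report that no certificate was found.
3. Starting from $\theta^0=\hat\theta$, iterate the least-squares step
$$\theta^{j+1}=\theta^j-\tfrac12M(\hat\theta)^{-1}\nabla J(\theta^j). \tag{6}$$

The only inputs are the data and the model orders.

We count real arithmetic operations, with eigenvalue decompositions as primitives. Problem (3) is convex, and comparison with $x=0$ confines its solution to $\|x\|\le Z^2$. The ellipsoid method therefore solves it in time polynomial in $N$ and $\log(2+Z)$. The integrals in (4) and (5) are $H_2$ inner products after spectral factorization of $w_j$. The numbers $g$ and $\kappa$ are $H_\infty$ norms of rational matrices, computable by bisection [22]. Upper bounds within a factor of two suffice in all the proofs. The method thus runs in polynomial time, with an exponent independent of $m$.

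### Other Settings

Output-error models correspond to $m_c=m_d=0$. ARMA models correspond to $m_f=m_l=0$. In that case $J$ does not involve $u$, and one may take an independent white sequence as an artificial input.

## IV. Theoretical Properties

The first result holds for every data record.

**Theorem 1 (Certificate).** Let $\hat\theta$ pass the test. Put $M=M(\hat\theta)$ and $\mathcal E=\{\theta\in\mathbb R^m:|\theta-\hat\theta|_{\hat\theta}\le2g\delta\}$. Then:

1. $\mathcal E\subset\Theta^\circ$, and $r_{\hat\theta}(\theta-\hat\theta)\le1/2000$ on $\mathcal E$. Every $\theta\in\Theta$ with $J(\theta)\le\gamma J(\hat\theta)$ lies in the interior of $\mathcal E$.
2. $M\succ0$, and $(1-\vartheta)M\preceq\frac12\nabla^2J(\theta)\preceq(1+\vartheta)M$ on $\mathcal E$.
3. $J$ has a unique global minimizer $\theta^\star$ over $\Theta$, and the iterates (6) satisfy
$$|\theta^j-\theta^\star|_M\le\vartheta^j\,|\hat\theta-\theta^\star|_M .$$

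*Proof.* See Appendix B. ∎

Each step (6) therefore gains at least one bit of the exact PEM estimate. The next result says when a certificate is found.

**Theorem 2 (Sample size).** There is a constant $K_0$, depending only on $\Gamma$ and polynomially so, with the following property. Let Assumption 1 hold, and let $\theta_{\mathrm o}$ be regular with $g(\theta_{\mathrm o})\le\Gamma$. Write $\kappa_{\mathrm o}=\kappa(\theta_{\mathrm o})$ and $b=\|\varepsilon(\theta_{\mathrm o})-e\|_N$. Suppose that
$$N\ge K_0\,m^3\kappa_{\mathrm o}^2\log^3N. \tag{7}$$
Then, outside an event of probability at most $1/N$, the method finds a passing candidate whenever
$$b\le\big(K_0\,m\kappa_{\mathrm o}\sqrt{\log N}\big)^{-1}. \tag{8}$$

*Proof.* See Appendix C. ∎

For a correct model started from rest, $b=0$. Condition (8) allows some undermodeling and transients. Even then, the method computes the exact minimizer of the cost for the observed data.

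For an asymptotic statement, Gaussianity is unnecessary. Assumptions 1–3 of [6] require a stable BJ system in the model set with an inversely stable noise model. They also require martingale-difference noise with constant conditional variance and bounded tenth moments, stabilizing linear feedback, and a bounded quasi-stationary reference with coercive spectrum.

**Theorem 3 (Certification of WNSF).** Let Assumptions 1–3 of [6] hold with $\theta_{\mathrm o}$ regular. Let $n=n(N)$ be powers of two with $n/\log N\to\infty$ and $n^5/N\to0$. If $\hat\theta_N\to\theta_{\mathrm o}$ almost surely, then almost surely $\hat\theta_N$ passes for all large $N$. This applies to the WNSF estimate.

*Proof.* See Appendix D. ∎

We turn to confidence regions. Put $N_0=\lceil N^{1/3}\rceil$ and $\nu=N^{-1/12}$. Let $M_0(\theta)$ be the Gauss–Newton matrix averaged over the first $N_0$ samples. A passing candidate *passes strictly* if its entries are multiples of $1/N$ in $[-N,N]$, and
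$$\vartheta\le N^{-5/12},\qquad (1-\nu)M(\hat\theta)\preceq M_0(\hat\theta)\preceq(1+\nu)M(\hat\theta). \tag{9}$$
Let $\mathcal S$ be the event that some parameter vector passes strictly.

**Theorem 4 (Uniform validity of the classical ellipsoid).** Under Assumption 2, for every $N$ and $x>0$,
$$\mathbb P\Big(\mathcal S\ \text{ and }\ N|\theta^\star-\theta_{\mathrm o}|^2_{M(\theta^\star)}>xJ(\theta^\star)\Big)\le\mathbb P(\chi_m^2>x)+K_mN^{-1/25},$$
where $K_m$ depends only on $m$. In a fixed standard loop with $\theta_{\mathrm o}$ regular, one of the candidates of Section III, rounded to the grid, passes strictly with probability tending to one.

*Proof.* See Appendix E. ∎

The error term is the same for every noise variance, controller and true system, including unidentifiable systems and those with poles on the unit circle. Its exponent has not been optimized.

**Theorem 5 (Necessary sample size).** Let Assumptions 1 and 2 hold, with $\theta_{\mathrm o}$ regular and $g(\theta_{\mathrm o})\le\Gamma$. Suppose that
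$$N\le\frac{\kappa(\theta_{\mathrm o})^2}{1250\,\Gamma^4}.$$
Then there is $\theta_1\in\Theta^\circ$ with $r_{\theta_{\mathrm o}}(\theta_1-\theta_{\mathrm o})=1/2$ whose data distribution, under the same feedback law and noise variance, is within total variation $0.1$ of that of $\theta_{\mathrm o}$.

*Proof.* See Appendix F. ∎

A region with coverage $0.9$ under both systems must then contain both with probability at least $0.7$. For fixed $\Gamma$, condition (7) is thus within a factor of order $m^3\log^3N$ of what any method needs for reliable localization of the kind given by Theorem 1. Theorem 5 does not assert that minimizing $J$ is computationally hard at smaller sample sizes.

## V. Conclusion

WNSF was designed to match PEM asymptotically without solving the PEM problem. We have shown that its null-space equations also solve that problem exactly, with a certificate that is sound on all data. For well-conditioned Gaussian data and a nearly correct model, the certificate is found in polynomial time at a sample size with optimal dependence on $\kappa$, up to logarithms.

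The constants are conservative, and we make no claim about performance on short records. The dependence on $\Gamma$, which includes the height of resonance peaks, is polynomial but not optimized. Multivariable models and estimated initial conditions are not covered.

## Appendix A: Auxiliary Results

Hats denote quantities evaluated at $\hat\theta$.

**Lemma 1 (Null-space identity).** Let $\hat\theta\in\Theta^\circ$ and $\theta=\hat\theta+h$. For a rational function $X$, put $\Delta=(\Delta_A,\Delta_B)=X\eta_\theta-\hat\eta$. Then
$$E_{\hat\theta}h=\Big(\frac{C\Delta_A-D(X-1)}{\hat C},\ \frac{F\Delta_B-L\Delta_A}{\hat F}\Big). \tag{10}$$

*Proof.* Since $CA=D$ and $FB=LA$, the numerators equal $D-C\hat A$ and $L\hat A-F\hat B$. These are affine in $h$ and vanish at $h=0$. They therefore equal $D_h-C_h\hat A$ and $L_h\hat A-F_h\hat B$. ∎

**Lemma 2 (Nearby models).** Let $\hat\theta$ be regular with gain $g$ and condition number $\kappa$. Let $h\in\mathbb C^m$ satisfy $r_{\hat\theta}(h)\le1/2$, and put $\theta=\hat\theta+h$. Then:

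(a) every pole of $\theta$ satisfies $|a|\le1-(3g\kappa)^{-2}$;

(b) $\|\eta_\theta-\hat\eta\|\le7g|h|_{\hat\theta}$;

(c) if $h$ is real and $|h|_{\hat\theta}\le1/(14g\kappa)$, then $g(\theta)\le10g^2$ and $\kappa(\theta)\le6\kappa$.

*Proof.* By the maximum principle, $|C/\hat C|$ and $|F/\hat F|$ lie in $[1/2,3/2]$ on the closed disc. All poles therefore satisfy $|a|<1$. Moreover, $|A|$ and $|G|$ are at most $2(g+1/2)\le3g$.

(a) Let $1-az$ divide $C$, with $a\ne0$. Take the increment $k$ with $C_k=zC/(1-az)$ and all other parts zero. Then
$$\frac1{2(1-|a|)}\le r_{\hat\theta}(k)\le\kappa|k|_{\hat\theta}\le\frac{3g\kappa}{2\sqrt{1-|a|^2}},$$
which gives the claim. Factors of $F$ are treated in the same way.

(b) Apply (10) with $X=1$, and write $E_{\hat\theta}h=(E_1,E_2)$. This gives $|\Delta_A|\le2|E_1|$ and $|\Delta_B|\le2|E_2|+6g|E_1|$. Hence $|\Delta|\le\sqrt{8+36g^2}\,|E_{\hat\theta}h|\le7g|E_{\hat\theta}h|$.

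(c) The gain bound follows from $|A|,|G|\le3g$. For any $k$, we have $r_\theta(k)\le2r_{\hat\theta}(k)$ and
$$(E_\theta k)\operatorname{diag}\Big(\frac C{\hat C},\frac F{\hat F}\Big)-E_{\hat\theta}k=\Big(-\frac{C_k\Delta_A}{\hat C},\ \frac{L_k\Delta_A-F_k\Delta_B}{\hat F}\Big).$$
By (b), the right side has norm at most $r_{\hat\theta}(k)\|\Delta\|\le|k|_{\hat\theta}/2$. Thus $|k|_\theta\ge|k|_{\hat\theta}/3$, and $\kappa(\theta)\le6\kappa$. ∎

Let $\mathcal R$ be the set of real rational pairs $x$ with $x(0)=0$ that can be written with numerators of degree at most $3m$ and denominator $\prod_{i=1}^{3m}(1-a_iz)$, where $|a_i|\le\rho$. Let $x^n\in\mathcal X_n$ denote the truncation of the power series of $x$.

**Lemma 3 (Tails and ranks).** For $x\in\mathcal R$,
$$\|x-x^n\|\le\tau\|x\|,\qquad \operatorname{rank}\mathcal Hx\le q .$$
For every square-summable $x$ and every $s\in\mathcal X_n$, we have $\|\mathcal Hx\|_F\le\|x\|$ and $\langle\mathcal Hs,\mathcal Hx\rangle=\langle s,x\rangle$.

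*Proof.* Put $\alpha=\rho^{-1/2}$ and $\mathcal B=\prod_i(z-\bar a_i)/(1-a_iz)$. The function $x/\mathcal B$ is analytic on $|z|\ge1$, including infinity. Its mean square on $|z|=\alpha$ is therefore at most $\|x\|^2$. On that circle, each factor of $\mathcal B$ has modulus at most
$$\frac{\alpha-\rho}{1-\rho\alpha}=\alpha+1+\alpha^{-1}\le3\alpha .$$
By Parseval's identity and $n\ge6m$,
$$\|x-x^n\|\le\alpha^{-n}(3\alpha)^{3m}\|x\|\le27^m\rho^{n/4}\|x\|\le N^{-4}\|x\|.$$

The coefficients of $x$ obey a recurrence of order $3m$. Each of the $2(1+\log_2n)$ blocks of $\mathcal Hx$ thus has rank at most $3m$.

The coefficient $x_j$ occurs $\min(j,2\ell-j)_+$ times in the block of size $\ell$. For $j\le n$, let $\ell_0$ be the smallest power of two with $\ell_0\ge j$. The total weight of $x_j$ is
$$\Big(1-\frac j{\ell_0}\Big)+j\Big(\frac1{\ell_0}-\frac1n\Big)+\frac jn=1 .$$
For $j>n$, the weight is $(2n-j)_+/n\le1$. The last two claims follow. ∎

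**Lemma 4 (Bounds valid for all data).** For every $x\in\mathcal R$,
$$\lambda\|x\|\le\|x\zeta\|_N\le\Lambda\|x\|,\qquad |\langle\varepsilon(\hat\theta),x\zeta\rangle_N|\le\beta\|x\|.$$

*Proof.* By Cauchy–Schwarz and Lemma 3, every sample of $(x-x^n)\zeta$ has modulus at most $\tau Z\|x\|$. Together with the definition of $R$, this gives the first claim. For the second, use
$$\langle\varepsilon(\hat\theta),x^n\zeta\rangle_N=\langle\mathcal Hs(\varepsilon(\hat\theta)),\mathcal Hx\rangle,$$
the rank bound, and von Neumann's trace inequality. ∎

## Appendix B: Soundness of the Test

*Proof of Theorem 1.* In this appendix, $|h|$ abbreviates $|h|_{\hat\theta}$. Passing implies $\kappa\delta\le1/(4000g^5)$. Hence $r_{\hat\theta}(\theta-\hat\theta)\le2g\kappa\delta\le1/2000$ on $\mathcal E$. Also,
$$1-\rho\le\gamma-1\le\delta^2\le(3g\kappa)^{-2}.$$
By Lemma 2(a), every model in $\mathcal E$ has its poles in $|a|\le\rho$.

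*Localization.* Let $\theta=\hat\theta+h\in\Theta$ satisfy $J(\theta)\le\gamma\hat J$. With $a_i$ its poles, define
$$X(z)=\prod_i\frac{1-a_iz}{1-\rho a_iz}.$$
On the closed disc, each factor has modulus at most $2/(1+\rho)\le\rho^{-1/2}$. Since $X(0)=1$, it follows that
$$\|X\|_\infty^2\le\gamma,\qquad \|X-1\|^2=\|X\|^2-1\le\gamma-1 .$$

We have $X\eta_\theta=(DF,DL)/\prod_i(1-\rho a_iz)$. Therefore $\Delta=X\eta_\theta-\hat\eta$ belongs to $\mathcal R$, even if $\theta$ has poles on the unit circle. Lemma 4 gives
$$\hat J-2\beta\|\Delta\|+\lambda^2\|\Delta\|^2\le\|\varepsilon(\hat\theta)+\Delta\zeta\|_N^2=\|X\varepsilon(\theta)\|_N^2\le\gamma^2\hat J .$$
Solving this quadratic inequality and using (2), we obtain $\|\Delta\|+\|X-1\|\le\delta$.

On the circle, both $|(C,D)/\hat C|$ and $|(F,L)/\hat F|$ are at most $g+\kappa|h|$. The identity (10), which holds for increments of any size, now yields
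$$|h|\le(g+\kappa|h|)\big(2\|\Delta\|^2+\|X-1\|^2\big)^{1/2}\le\sqrt2\,\delta\,(g+\kappa|h|).$$
Since $\kappa\delta\le1/4000$ and $\delta>0$, we get $|h|<2g\delta$. This proves part 1.

*Convexity.* By Lemma 2, the map $h\mapsto\eta_{\hat\theta+h}-\hat\eta$ is holomorphic on the complex ball $|h|\le1/(2\kappa)$, with norm at most $7g/(2\kappa)$. Points of $\mathcal E$ have $|h|\le1/(10\kappa)$. Cauchy's estimate on discs of radius $2/(5\kappa)$, followed by polarization, gives
$$\|\eta''_\theta[k,k']\|\le44g\kappa|k||k'|\qquad(\theta\in\mathcal E,\ k,k'\in\mathbb R^m). \tag{11}$$

Since $\eta_\theta=(DF,DL)/(CF)$, the functions $\eta_\theta-\hat\eta$, $\eta'_\theta[k]$ and $\eta''_\theta[k,k']$ all belong to $\mathcal R$. By (1) and Lemma 4,
$$|k|\le\sqrt2\,g\|\eta'_{\hat\theta}[k]\|\le\frac{\sqrt2\,g}{\lambda}|k|_M .$$
In particular, $M\succ0$. Integrating (11) from $\hat\theta$ to $\theta$ gives
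$$\|(\eta'_\theta[k]-\eta'_{\hat\theta}[k])\zeta\|_N\le88\Lambda g^2\kappa\delta|k|\le\frac\vartheta{16}|k|_M. \tag{12}$$

The Hessian is given by
$$\tfrac12k^\top\nabla^2J(\theta)k=\|\eta'_\theta[k]\zeta\|_N^2+\big\langle\varepsilon(\hat\theta)+(\eta_\theta-\hat\eta)\zeta,\ \eta''_\theta[k,k]\zeta\big\rangle_N .$$
By (12), the first term differs from $|k|_M^2$ by at most $\vartheta|k|_M^2/7$. Since $\beta\le\lambda^2\delta/2$, the second term has modulus at most
$$(\beta+14g^2\Lambda^2\delta)\,44g\kappa|k|^2\le1276\,g^5(\Lambda/\lambda)^2\kappa\delta\,|k|_M^2\le0.64\,\vartheta|k|_M^2 .$$
This proves part 2.

*Convergence.* The function $J$ is strictly convex on the compact ellipsoid $\mathcal E$, so it has a unique minimizer $\theta^\star$ there. By part 1, this point is interior and is the unique minimizer over $\Theta$. Hence $\nabla J(\theta^\star)=0$.

Suppose that $\theta^j\in\mathcal E$ and $J(\theta^j)\le\hat J$, and let $d$ be the step in (6). For $0\le t\le1$, as long as the segment remains in $\mathcal E$,
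$$J(\theta^j+td)\le J(\theta^j)-\big(2t-(1+\vartheta)t^2\big)|d|_M^2\le\hat J .$$
By part 1, the segment cannot reach the boundary. All iterates therefore stay in $\mathcal E$.

Finally, $\theta^{j+1}-\theta^\star=(I-M^{-1}\bar H)(\theta^j-\theta^\star)$, where $\bar H$ is an average of $\frac12\nabla^2J$ along a segment in $\mathcal E$. Part 2 gives the contraction factor $\vartheta$. ∎

## Appendix C: Finite-Sample Success

Here $K$ denotes constants that are bounded by a fixed polynomial in $\Gamma$ and do not depend on $K_0$.

**Lemma 5.** Let Assumption 1 hold. There is $K_1$, polynomial in $\Gamma$, such that if $n\le N/(K_1\log N)$, then with probability at least $1-1/N$,
$$\frac I{2\Gamma}\preceq R\preceq2\Gamma I,\quad \|\mathcal Hs(e)\|\le K\sqrt{\frac{\log N}N},\quad Z^2\le KN,\quad \|e\|_N\le K .$$

*Proof.* The innovations are uncorrelated and have variances at most $\Gamma$. The Gaussian vector $\omega$ formed by $e$ and $\zeta$ thus has covariance at most $2\Gamma I$. The Hanson–Wright inequality [23] states that, for a fixed matrix $Q$,
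$$|\omega^\top Q\omega-\mathbb E\,\omega^\top Q\omega|\le K(\|Q\|_F\sqrt t+\|Q\|t)$$
with probability at least $1-2e^{-t}$.

Extend all signals by zero after time $N$. Let $\hat c_j$ be the sample cross-covariance at lag $j$, normalized by $N$, of any two of $y,u,e$. For an interval $I$ of at most $2\ell$ lags and $|z|=1$, the sum $\sum_{j\in I}\hat c_jz^j$ is a quadratic form with $\|Q\|_F^2\le2\ell/N$ and $\|Q\|\le2\ell/N$.

Apply the inequality to the real and imaginary parts, with $t$ a large multiple of $\log N$, at $O(N)$ equally spaced points. A union bound and Bernstein's inequality for trigonometric polynomials give
$$\Big\|\sum_{j\in I}(\hat c_j-\mathbb E\hat c_j)z^j\Big\|_\infty\le K\sqrt{\frac{\ell\log N}N} \tag{13}$$
simultaneously for all $\ell\le n$ and all such $I\subset[-N,N]$. The Gaussian tail bound on the same grid gives
$$\Big\|\sum_{t=N-n+1}^N\zeta_tz^t\Big\|_\infty^2\le Kn\log N. \tag{14}$$
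The constants can be chosen so that the total failure probability is at most $1/N$.

For $x\in\mathcal X_n$, the full convolution energy $N^{-1}\sum_{t\ge1}(x\zeta)_t^2$ has mean between $\Gamma^{-1}\|x\|^2$ and $\Gamma\|x\|^2$. It is a block Toeplitz form in the lags $|j|<n$. For large $K_1$, (13) bounds its deviation from the mean by $\|x\|^2/(4\Gamma)$. The terms with $t>N$ involve only the last $n$ samples, and by (14) they contribute at most $\|x\|^2/(4\Gamma)$. This proves the bounds on $R$.

A Hankel block of size $\ell$ has norm at most the supremum norm of the polynomial formed from its $2\ell-1$ coefficients. Since $\mathbb Es(e)=0$ and $c_\ell\le1/\ell$, (13) bounds $\mathcal Hs(e)$. Lag zero gives the last two claims. ∎

*Proof of Theorem 2.* Write $\kappa=\kappa_{\mathrm o}$ and $\eta_{\mathrm o}=\eta_{\theta_{\mathrm o}}$, and recall that $\kappa\ge1/\Gamma$. Let $n$ be the largest power of two allowed by Lemma 5, and work on the event of that lemma. For large $K_0$, condition (7) implies $n\ge16m(m+\log N)$ and
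$$\gamma^2-1\le\frac{Km^2\log^2N}N,\qquad 1-\rho\le(3\Gamma\kappa)^{-2}, \tag{15}$$
$$N\ge\max\{144,\ m^2,\ \Gamma^2,\ (3\Gamma\kappa)^2\}. \tag{16}$$
Also, $1/K\le\lambda\le\Lambda\le K$. The grid contains a value $\mu$ with
$$\max\{N^{-1/2},\|\mathcal Hs(e)\|\}\le\mu\le K\sqrt{\log N/N}.$$
We show that the candidate for this pair $(n,\mu)$ passes.

*Step 1: the ARX estimate.* By Lemma 2(a) and (15), $x_{\mathrm o}=\eta_{\mathrm o}-(1,0)$ belongs to $\mathcal R$. Hence $y+x_{\mathrm o}^n\zeta=e+v$ with $\|v\|_N\le b+\tau Z\Gamma$. By Lemma 3, $\mathcal Hx_{\mathrm o}^n$ is within $2\sqrt n\,\tau\Gamma$ in nuclear norm of the matrix $Y=\mathcal Hx_{\mathrm o}$, which has rank at most $q$.

For any matrix $W$,
$$\|Y+W\|_*-\|Y\|_*\ge\|W\|_*-2\sqrt{2q}\,\|W\|_F .$$
To see this, split off the part of $W$ whose row and column spaces are orthogonal to those of $Y$. Its nuclear norm adds to that of $Y$. The remainder has rank at most $2q$ and Frobenius norm at most $\|W\|_F$.

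Put $d=\tilde x-x_{\mathrm o}^n$. Then $|\langle e,d\zeta\rangle_N|\le\mu\|\mathcal Hd\|_*$. Comparing (3) at $\tilde x$ and at $x_{\mathrm o}^n$ gives
$$\frac{\|d\|^2}{2\Gamma}\le\big(2\sqrt{2\Gamma}\,\|v\|_N+8\sqrt{2q}\,\mu\big)\|d\|+16\mu\sqrt n\,\tau\Gamma+\mu^2 .$$
Consequently,
$$\|\tilde\eta-\eta_{\mathrm o}\|\le\xi:=K\big(\sqrt{m/N}\,\log N+b\big). \tag{17}$$
By (7) and (8), $T\kappa^2\xi^2\le K/K_0$.

*Step 2: the weighting.* Fix one of the two spaces $\mathcal P$. Let $P_{\mathrm o}$ be the pair belonging to $\theta_{\mathrm o}$, and let $Q_{\mathrm o}$ be its first component. On the circle, $|Q_{\mathrm o}|\le|P_{\mathrm o}|\le\Gamma|Q_{\mathrm o}|$.

For $P\in\mathcal P$, the pair $P-\pi(P)P_{\mathrm o}$ is an increment, and $\mathcal N_{\eta_{\mathrm o}}P_{\mathrm o}=0$. Definition 1 therefore gives
$$\Big\|\frac{P-\pi(P)P_{\mathrm o}}{Q_{\mathrm o}}\Big\|_\infty\le\kappa\Big\|\frac{\mathcal N_{\eta_{\mathrm o}}P}{Q_{\mathrm o}}\Big\|. \tag{18}$$
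We also have, pointwise,
$$|\mathcal N_{\tilde\eta}P-\mathcal N_{\eta_{\mathrm o}}P|\le|P|\,|\tilde\eta-\eta_{\mathrm o}|. \tag{19}$$

A feasible $P$ in (4) equals $\sum_{i\le j}(P_i^\top S_j^{-1}P)P_i$, and the squares of these coefficients sum to one. Hence $|P|^2\le w_j$. Taking for $P$ a multiple of $P_{\mathrm o}$ and using (19), we see that every minimum in (4) is at most $\xi^2$. Since the weights increase with $j$, another use of (19) gives
$$\sum_{j=p+1}^T\int\frac{|\mathcal N_{\eta_{\mathrm o}}P_j|^2}{w_T}\le(\sqrt T+1)^2\xi^2\le4T\xi^2 .$$

Let $U$ be the maximum of $w_T/|P_{\mathrm o}|^2$ on the circle. Then $|Q_{\mathrm o}|^{-2}\le\Gamma^2U/w_T$. By (18), for large $K_0$,
$$\sum_{j=p+1}^T\frac{|P_j-\pi(P_j)P_{\mathrm o}|^2}{|P_{\mathrm o}|^2}\le4\Gamma^2T\kappa^2\xi^2U\le\frac U{18} \tag{20}$$
at every point of the circle.

It remains to bound the contribution of the initial basis. The constraint in (4) gives $\det S_{j+1}=2\det S_j$. Since $S_p=I$ and $p\le2m$,
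$$\int w_T=\operatorname{tr}S_T\ge2^{T/p-1}\ge N^{6m}/2 .$$
As $|P_{\mathrm o}|\le\Gamma2^m$, we get $U\ge N^{6m}/(2\Gamma^24^m)$. On the other hand, $w_p\le p(m+1)\le4m^2$. Lemma 2(a) and (16) give $|P_{\mathrm o}|\ge(3\Gamma\kappa)^{-2m}\ge N^{-m}$. Using (16) again,
$$\frac{w_p}{|P_{\mathrm o}|^2}\le4m^2N^{2m}\le\frac U{18}. \tag{21}$$

Put $\Pi^2=\sum_{j=p+1}^T\pi(P_j)^2$. By (20), (21) and the triangle inequality,
$$\big|\sqrt{w_T}/|P_{\mathrm o}|-\Pi\big|\le\sqrt U/3$$
everywhere. At a point where $U$ is attained, this gives $\Pi\ge2\sqrt U/3$. Therefore
$$U/9\le w_T/|P_{\mathrm o}|^2\le U. \tag{22}$$

*Step 3: the parametric estimate.* Compare $\hat P$ with $P_{\mathrm o}$ in (5). By (19) and (22), $\|\mathcal N_{\tilde\eta}\hat P/|P_{\mathrm o}|\|\le3\xi$. For $f=\|\mathcal N_{\eta_{\mathrm o}}\hat P/Q_{\mathrm o}\|$, inequalities (18) and (19) then give
$$f\le3\Gamma\xi+(\Gamma+\kappa f)\xi .$$
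Since $\kappa\xi\le1/2$, we have $f\le8\Gamma\xi$. Combining the two equations,
$$|\hat\theta-\theta_{\mathrm o}|_{\theta_{\mathrm o}}\le12\Gamma\xi. \tag{23}$$

*The test.* For large $K_0$, Lemma 2 applies with center $\theta_{\mathrm o}$. It gives $g(\hat\theta)\le10\Gamma^2$, $\kappa(\hat\theta)\le6\kappa$ and $\|\hat\eta-\eta_{\mathrm o}\|\le K\xi$. With (15), it also gives $\hat\eta-\eta_{\mathrm o}\in\mathcal R$.

By Lemma 4, $\varepsilon(\hat\theta)=e+v'$ with $\|v'\|_N\le K\xi$. Hence $\hat J\le K$ and
$$\beta\le\sqrt q\,\mu+\sqrt{2\Gamma}\,\|v'\|_N+\tau Z\sqrt{\hat J}\le K\xi .$$
Substituting in (2) and using (15),
$$\vartheta\le K\kappa\big(m\log N/\sqrt N+b\big). \tag{24}$$
By (7) and (8), this is at most $1/2$ for large $K_0$. Only finitely many conditions, each polynomial in $\Gamma$, have been imposed on $K_0$. ∎

## Appendix D: Certification of a Consistent Estimate

*Proof of Theorem 3.* The following facts hold almost surely. They come from quasi-stationarity, coercivity and [6, Propositions 1–3], which are based on [24].

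- $\sum_{t\le j}|\zeta_t|^2=O(j)$.
- The ARX normal matrix formed from $t=n+1,\dots,N$ eventually has eigenvalues bounded away from zero and infinity.
- The corresponding least-squares estimate differs from $x_{\mathrm o}^n$ by $o(1)$ in norm, where $x_{\mathrm o}=\eta_{\theta_{\mathrm o}}-(1,0)$.

Including the first $n$ samples changes the normal matrix and the right side of the normal equations by $O(n^2/N)=o(1)$. Hence $\lambda$ is eventually bounded away from zero, $\Lambda$ is bounded, and $\|s(y+x_{\mathrm o}^n\zeta)\|\to0$.

Since $n/\log N\to\infty$, both $\rho$ and $\gamma$ tend to one. By Lemma 2, $g(\hat\theta_N)$ and $\kappa(\hat\theta_N)$ are eventually bounded. The functions $x_{\mathrm o}$ and $\hat\eta-\eta_{\theta_{\mathrm o}}$ eventually belong to $\mathcal R$, and the latter tends to zero. Lemmas 3 and 4 give
$$\|\varepsilon(\hat\theta_N)-(y+x_{\mathrm o}^n\zeta)\|_N\to0 .$$
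Thus $\hat J$ is bounded and $\beta\to0$, so that $\vartheta\to0$. The WNSF estimate is strongly consistent by [6, Theorem 2]. ∎

## Appendix E: Validity of the Confidence Ellipsoid

*Proof of Theorem 4.* Constants here depend only on $m$. By enlarging $K_m$, we may assume that $N$ is large. By Chebyshev's inequality, outside an event of probability $O(N^{-1/3})$,
$$|J(\theta_{\mathrm o})-\sigma^2|\le\nu\sigma^2,\qquad \sum_{t\le N_0}e_t^2\le4\sigma^2N_0. \tag{25}$$

*The true system lies in $\mathcal E$.* For fixed $\theta$, the difference $\varepsilon_t(\theta)-e_t$ is $\mathcal F_{t-1}$-measurable. Hence $\exp\{N(J(\theta_{\mathrm o})-J(\theta))/(2\sigma^2)\}$ has mean one. The grid has at most $N^{3m}$ points. By Markov's inequality, with probability at least $1-1/N$ every grid point satisfies
$$J(\theta)\ge J(\theta_{\mathrm o})-8m\sigma^2\log N/N .$$
Since $\gamma\ge1+16m\log N/N$, this and (25) imply $J(\theta_{\mathrm o})\le\gamma J(\theta)$. By Theorem 1, $\theta_{\mathrm o}\in\mathcal E$ for every passing grid point.

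*Comparison of information matrices.* Put $\psi_t=\nabla\varepsilon_t(\theta_{\mathrm o})$, which is $\mathcal F_{t-1}$-measurable, and
$$V=(1+4\nu)M_0(\theta_{\mathrm o}),\qquad V'=\frac1N\sum_{t=N_0+1}^N\psi_t\psi_t^\top .$$
Suppose that $\hat\theta$ passes strictly, and let $M=M(\hat\theta)$. By (12), both $M(\theta_{\mathrm o})$ and $M(\theta^\star)$ lie between $(1-\vartheta)M$ and $(1+\vartheta)M$.

Restricting (12) to the first $N_0$ samples costs a factor $\sqrt{N/N_0}$, and $\vartheta\sqrt{N/N_0}\le\nu$. By (9), $M_0(\theta_{\mathrm o})$ therefore lies between $(1-2\nu)M$ and $(1+2\nu)M$. It follows that $V'$ lies between $(1-\nu)M$ and $(1+\nu)M$, and that
$$(1-7\nu)V\preceq V'\preceq V. \tag{26}$$

*A Gaussian comparison.* The matrix $V$ is $\mathcal F_{N_0}$-measurable. For $t>N_0$, put $\phi_t=(NV)^{-1/2}\psi_t$. Replace these vectors by zero from the first time at which $\sum_{N_0<j\le t}\phi_j\phi_j^\top\preceq I$ would fail, and set them all to zero if $V$ is singular. The resulting vectors are predictable, and $W=\sum_t\phi_t\phi_t^\top\preceq I$.

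With $\omega'\sim\mathcal N(0,I_m)$ independent of $\mathcal F_N$, define
$$\omega=\sigma^{-1}\sum_{t=N_0+1}^N\phi_te_t+(I-W)^{1/2}\omega' .$$
For every $k\in\mathbb R^m$, integrating over $\omega'$ and then over $e_N,e_{N-1},\dots$ gives $\mathbb Ee^{k^\top\omega}=e^{|k|^2/2}$. Thus $\omega\sim\mathcal N(0,I_m)$. We discard a further event of probability $1/N$, so that $|\omega|$ and $|\omega'|$ are $O(\sqrt{\log N})$.

When (26) holds, no vector has been replaced and $I-W\preceq7\nu I$. By (25), the first $N_0$ terms of the score satisfy
$$\Big|(NV)^{-1/2}\sum_{t\le N_0}\psi_te_t\Big|\le2\sigma N_0/\sqrt N=O(\sigma\nu).$$
Now $\frac12\nabla J(\theta_{\mathrm o})=N^{-1}\sum_t\psi_te_t$ and $\nabla J(\theta^\star)=0$. Part 2 of Theorem 1 gives
$$\sqrt N\,|\theta^\star-\theta_{\mathrm o}|_{M(\theta^\star)}\le\sigma\big(|\omega|+O(\sqrt{\nu\log N})\big).$$
It also gives $J(\theta_{\mathrm o})-J(\theta^\star)=O(\sigma^2\log N/N)$, so $J(\theta^\star)\ge(1-2\nu)\sigma^2$.

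Outside the discarded events, the event in the theorem therefore implies $|\omega|>\sqrt x-O(\sqrt{\nu\log N})$. The density of $|\omega|$ is bounded, and $\sqrt{\nu\log N}=O(N^{-1/25})$. This proves the first claim.

*A fixed standard loop.* Rounding the candidate of Appendix C changes it by $O(1/N)$. Thus (23) and (24) remain valid up to constants, and $\vartheta=O(\log N/\sqrt N)$ with probability tending to one. As shown above, $\theta_{\mathrm o}\in\mathcal E$ with probability tending to one.

The signal $\psi_t$ is the output of a fixed exponentially stable filter driven by Gaussian white noise. Hence $M_0(\theta_{\mathrm o})$ and $M(\theta_{\mathrm o})$ are within $O_P(N^{-1/6})$ of a common limit. This limit is positive definite, because $\theta_{\mathrm o}$ is regular and the spectrum of $\zeta$ is coercive. By (12), replacing $\theta_{\mathrm o}$ with $\hat\theta$ changes these matrices by $O_P(N^{-1/6}\log N)$. Both errors are $o_P(\nu)$, which proves (9). ∎

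## Appendix F: The Lower Bound

*Proof of Theorem 5.* Write $\kappa=\kappa(\theta_{\mathrm o})$. For real $h_1,h_2$, we have $|h_1+ih_2|_{\theta_{\mathrm o}}^2=|h_1|_{\theta_{\mathrm o}}^2+|h_2|_{\theta_{\mathrm o}}^2$. Taking the real or imaginary part of a maximizer in Definition 1, we find a real $h\ne0$ with $r_{\theta_{\mathrm o}}(h)\ge\kappa|h|_{\theta_{\mathrm o}}/\sqrt2$.

Scale $h$ so that $r_{\theta_{\mathrm o}}(h)=1/2$, and put $\theta_1=\theta_{\mathrm o}+h$. By Lemma 2, $\theta_1\in\Theta^\circ$, and $\Delta=\eta_{\theta_1}-\eta_{\theta_{\mathrm o}}$ satisfies $\|\Delta\|\le7\Gamma/\kappa$.

The conditional law of $u_t$ given $y_t$ and the earlier data is the same for both systems, so it cancels in the likelihood ratio. Also, $\sigma^2=\operatorname{Var}y_1\ge1/\Gamma$. The Kullback–Leibler divergence is therefore
$$\frac1{2\sigma^2}\sum_{t=1}^N\mathbb E_{\theta_{\mathrm o}}(\Delta\zeta)_t^2\le\frac{N\Gamma^2\|\Delta\|^2}2\le\frac{25\Gamma^4N}{\kappa^2}\le\frac1{50}.$$
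Pinsker's inequality bounds the total variation by $0.1$. ∎
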